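# The Worst-Case Cost of Negotiating Safety among Coupled Linear Systems Is a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed safety filters let subsystems negotiate the sizes of local safe sets, so that fewer learning-based inputs are rejected. We determine how much must be negotiated to approach the least restrictive centralized filter. We consider linear subsystems with compact convex constraint and disturbance sets, which a centralized controller can keep safe with a normalized margin $\delta$. For every $\varepsilon\in(0,1]$, we construct a recursively feasible filter that retains the maximal safe set up to the factor $1-\varepsilon$. It negotiates finitely many scalar budgets, and their number is independent of the state, input and disturbance dimensions. For fixed numbers of subsystems and coupling signals and a fixed coupling gain, this number is at most a tower of twos of height $O(H)$, where $H=(1+\ln(1/\varepsilon))/\delta$. We then show that, for all sufficiently small $\delta$, height $\Omega(H)$ is necessary in the worst case. This holds for the dimension of every convex negotiation scheme and for the bits per time step of every distributed controller, already for two large, open-loop deadbeat subsystems coupled by four scalar signals.

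## 1. INTRODUCTION

Many large systems consist of complex parts that interact through few physical signals. An area of a power grid, for example, may have thousands of states and only a few tie lines. If the parts are operated by learning-based controllers, constraint satisfaction can be enforced by a safety filter, which accepts a proposed input only if a safe continuation exists (Wabersich and Zeilinger, 2018). The least restrictive filter uses the maximal robust control invariant set of the entire network (Bertsekas, 1972), and is therefore centralized.

Distributed filters use structured sets instead. In the scheme of Muntwiler et al. (2020), subsystems share an ellipsoidal tube and negotiate online how its size is divided among them. This scalar budget reduces conservatism, but the filter remains restricted by the tube and its linear feedback. It is natural to ask whether a richer negotiation can remove the remaining conservatism, and whether a narrow physical coupling permits a correspondingly small negotiation.

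This paper answers both questions. Negotiation can come arbitrarily close to the centralized filter, with a size that does not depend on how large the subsystems are. However, the best such bound is not elementary: no fixed number of exponentials in the inverse accuracy suffices.

*Contributions:* We consider $M$ linear subsystems with compact convex constraint and disturbance sets, $d$ scalar coupling signals and coupling gain $L$. We assume that a centralized controller tolerates an additional disturbance of normalized size $\delta$. For a permitted relative loss $\varepsilon\in(0,1]$ of the safe set, let

$$H=\frac{1+\ln(1/\varepsilon)}{\delta}.\tag{1}$$

1. A number of budgets bounded by a tower of height $7H+\log^*(M+d+L)+O(1)$ suffices, and so does this number of bits per step (Theorem 3.1). Each subsystem designs its part from its own model. No structured feedback law or terminal set is required.
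2. For $\delta\le10^{-5}$, a tower of height $\Omega(H)$ is necessary on some network with $M=2$, $d=4$ and $L=1$ (Theorem 4.1). The bound on bits allows nonlinear and randomized controllers with memory. It persists if violations with probability below $10^{-3}$ are tolerated under a suitable correlated disturbance distribution.
3. There are networks with $O(m)$ states, four coupling signals and margin $\Omega(1/\log^*m)$ in which safety from the origin alone requires more than $m/2$ bits per step (Corollary 4.1).

The tower is caused by disturbances. Without them, $6dH$ negotiated numbers suffice to approximate the set of safe successor states (Remark 3.1).

*Related Work:* Safe sets defined by a sum of local functions appear in Conte et al. (2013, 2016), Larsen et al. (2017) and Muntwiler et al. (2020), and recently in the distributed predictive barrier functions of Ohnemus et al. (2026). Other approaches bound the interactions by local sets or contracts (Ghasemi et al., 2019; Darivianakis et al., 2024). These works give sufficient conditions within a chosen structure. We compare with all centralized controllers and bound the size of every convex negotiation.

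Kawan and Delvenne (2016) study the data rates needed for invariance in networks. For undisturbed linear subsystems, under controllability and strong invariance assumptions, their rates are determined by the unstable eigenvalues. In our lower bound all eigenvalues are zero, and each controller measures its own state exactly. Tsitsiklis and Luo (1987) bound the communication needed for static convex optimization in terms of the number of shared variables. We are not aware of an earlier dimension-independent bound, or a non-elementary lower bound, for the robust control problem considered here.

Several ingredients are known. Rungger and Tabuada (2017) enlarge the disturbance set to obtain invariance after finitely many iterations. Price decomposition is standard in stochastic control, see Barty et al. (2010). Our polynomial set systems go back to Kautz and Singleton (1964) and Erdős et al. (1985), and Linial (1992) iterated such systems to compress labels in $\log^*$ many rounds. The closest conceptual analogue is in logic, where the decompositions of Feferman and Vaught (1959) have size independent of the structures but necessarily non-elementary (Dawar et al., 2007). We show that this phenomenon occurs even with linear dynamics and convex constraints.

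*Structure:* Section 2 defines certificates and their communication cost. Section 3 constructs the filter and Section 4 proves the lower bound. Section 5 evaluates an instance, and Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, $\oplus$ for the Minkowski sum, $\ominus$ for the Pontryagin difference and $\operatorname{avg}$ for the arithmetic mean. Let $\operatorname{tow}(h)=0$ for $h<0$ and $\operatorname{tow}(h)=2^{\operatorname{tow}(h-1)}$ for real $h\ge0$. The least integer $h\ge0$ with $\operatorname{tow}(h)\ge a$ is denoted by $\log^*a$.

### 2.2 Coupled Linear Systems

Subsystem $i\in[M]$ evolves as

$$x_i(t+1)=A_ix_i(t)+E_iy_i(t)+B_iu_i(t)+w_i(t),\qquad y_i=\sum_{j\ne i}C_{ij}x_j\in\mathbb R^{d_i}.\tag{2}$$

The number of coupling signals is $d=\sum_id_i$. The constraints are $x_i\in\mathcal X_i$ and $u_i\in\mathcal U_i$, and the disturbances satisfy $w_i\in\mathcal W_i$. All these sets are compact and convex and contain the origin. Their products are $\mathcal X$, $\mathcal U$ and $\mathcal W$. Globally, we write $x(t+1)=Ax(t)+Bu(t)+w(t)$ and $y=Cx$.

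Each local state space carries a norm whose unit ball $\mathbb B_i$ contains $\mathcal X_i$. We set $\|x\|=\max_i\|x_i\|$, with unit ball $\mathbb B=\prod_i\mathbb B_i$. The coupling signals are scaled, and $L\ge1$ is chosen, such that

$$\|Cx\|_\infty\le\|x\|,\qquad \|E_iy_i\|\le L\|y_i\|_\infty\qquad\text{for all }x,\ i,\ y_i.\tag{3}$$

No bound on $A_i$, $B_i$ or the local dimensions is assumed.

**Remark 2.1.** Any linear state coupling takes the form (2) after factoring the off-diagonal blocks of $A$. A linear constraint involving several subsystems can be represented by one more coupling signal and a state that records its value one step later.

### 2.3 Safety Certificates

A filter tests the nominal successor $z=Ax+Bu$. For a set $\mathcal Z$ of permitted successors and $\eta\ge0$, define

$$\mathcal S(\mathcal Z)=\{x\in\mathcal X\mid \exists u\in\mathcal U:\ Ax+Bu\in\mathcal Z\},\qquad \operatorname{Pre}_\eta(\mathcal Z)=\mathcal S(\mathcal Z)\ominus(\mathcal W\oplus\eta\mathbb B).$$

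**Definition 2.1.** A set $\mathcal Z$ is an *$\eta$-certificate* if $\mathcal Z\subseteq\operatorname{Pre}_\eta(\mathcal Z)$. A $0$-certificate is called a *certificate*.

If $\mathcal Z$ is a certificate and $x\in\mathcal S(\mathcal Z)$, any $u\in\mathcal U$ with $Ax+Bu\in\mathcal Z$ keeps the state in $\mathcal S(\mathcal Z)$. Thus $\mathcal Z$ defines a recursively feasible filter with safe set $\mathcal S(\mathcal Z)$.

The map $\operatorname{Pre}_\eta$ is monotone, and its values are subsets of $\mathcal X$. Hence the union $\mathcal Z^\eta_\infty$ of all $\eta$-certificates is its largest fixed point. We write $\mathcal Z_\infty=\mathcal Z^0_\infty$. This set defines the least restrictive filter, and $\mathcal S_\infty=\mathcal S(\mathcal Z_\infty)$ is the maximal robust control invariant set.

For convex weights $\theta_s$ and $\bar\eta=\sum_s\theta_s\eta_s$, we have

$$\bigoplus_s\theta_s\operatorname{Pre}_{\eta_s}(\mathcal Y_s)\subseteq\operatorname{Pre}_{\bar\eta}\Big(\bigoplus_s\theta_s\mathcal Y_s\Big).\tag{4}$$

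Indeed, given a disturbance $w+\bar\eta\zeta$ with $w\in\mathcal W$ and $\zeta\in\mathbb B$, apply $w+\eta_s\zeta$ to the $s$-th point and average the resulting states and inputs. In particular, $\mathcal Z_\infty^\eta$ is convex.

**Assumption 2.1.** The network has *margin* $\delta\in(0,1]$, that is, $0\in\mathcal Z_\infty^\delta$.

This condition concerns centralized control only. It holds for some $\delta>0$ in the usual tube setting, where a stabilizing gain $K_\Omega$ has a compact robust invariant set $\Omega\ni0$ with $\Omega\subset\operatorname{int}\mathcal X$ and $K_\Omega\Omega\subset\operatorname{int}\mathcal U$. It implies $\mathcal W\oplus\delta\mathbb B\subseteq\mathbb B$.

**Definition 2.2.** A certificate is *$\varepsilon$-maximal* if it contains $(1-\varepsilon)\mathcal Z_\infty$.

Its safe set then contains $(1-\varepsilon)\mathcal S_\infty$. For $\varepsilon=1$, the certificate only has to contain the origin.

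### 2.4 Negotiation and Communication

We measure coordination both in real numbers and in bits.

**Definition 2.3.** The *negotiation dimension* of $\mathcal Z$ is the least $k$ for which there are convex sets $\Omega_i$ such that

$$\mathcal Z=\Big\{z\ \Big|\ \exists\beta_1,\dots,\beta_M\in\mathbb R^k:\ \sum_i\beta_i=0,\quad (z_i,\beta_i)\in\Omega_i\ \ \forall i\Big\}.\tag{5}$$

We say that $\mathcal Z$ has *$k$ budgets* if (5) holds with local conditions of the form $z_i\in\mathbb B_i$ and $V_i^l(z_i)\le\beta_i^l$, $l\in[k]$, for convex functions $V_i^l$.

On a connected communication graph, $\sum_i\beta_i=0$ holds exactly when the $\beta_i$ result from transfers along edges. A block-diagonal ellipsoid, as designed in Muntwiler et al. (2020), needs one budget. Agreement on predicted coupling trajectories also has the form (5).

**Definition 2.4.** In a *distributed controller with $b$ bits per step*, subsystem $i$ observes $x_i(t)$, $y_i(t)$ and its learning-based input $u_{\mathcal L_i}(t)$. The subsystems then broadcast a total of $b$ bits, in any number of rounds, and choose their inputs. They may use the full model, unlimited memory and computation, and a shared random seed.

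## 3. DIMENSION-INDEPENDENT SAFETY CERTIFICATION

We first relax the centralized backup problem and show that any sufficiently accurate approximation yields a certificate. We then approximate it by budgets. Throughout this section, Assumption 2.1 holds and

$$c=\frac\delta6,\qquad\eta=3c\varepsilon,\qquad\tau=c^2\varepsilon,\qquad N=\Big\lceil\frac{\ln(1/\varepsilon)}c\Big\rceil,\qquad K=\Big\lceil\frac1c\Big\rceil.$$

Then $\eta\le\delta/2$, $(1-c)^N\le\varepsilon$ and $N+K\le6H+2$. By (4) and $0\in\mathcal Z_\infty^\delta$,

$$(1-\varepsilon)\mathcal Z_\infty\subseteq(1-\tfrac\varepsilon2)\mathcal Z_\infty\oplus\tfrac\varepsilon2\mathcal Z_\infty^\delta\subseteq\mathcal Z_\infty^\eta.\tag{6}$$

### 3.1 Relaxed Backup Problem

Let $\mathcal Z_0=\mathbb B$ and $\mathcal Z_{t+1}=\operatorname{Pre}_\eta(\mathcal Z_t)$, so that $\mathcal Z_\infty^\eta\subseteq\mathcal Z_t\subseteq\mathbb B$. In the relaxed problem, subsystem $i$ chooses its own state and a copy of its coupling signal. Its decision $p_i=(x_i,\hat y_i,u_i,z_i^+)$ lies in the nonempty compact convex set

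$$\mathcal P_i=\{p_i\mid x_i\in\mathcal X_i,\ \|\hat y_i\|_\infty\le1,\ u_i\in\mathcal U_i,\ z_i^+=A_ix_i+E_i\hat y_i+B_iu_i\in\mathbb B_i\}.$$

With $\mathcal P=\prod_i\mathcal P_i$, define continuous functions on $\mathbb B$ by $J_0=0$ and $J_{t+1}=\mathcal TJ_t$, where

$$(\mathcal TF)(z)=\max_{w\in\mathcal W\oplus\eta\mathbb B}\ \min_{p\in\mathcal P}\ \max\big\{\|z+w-x\|,\ L\|\hat y-Cx\|_\infty,\ F(z^+)\big\}.\tag{7}$$

Choosing $x=z+w$ and $\hat y=Cx$ shows inductively that $J_t=0$ on $\mathcal Z_t$. Conversely, a small value of $J_t$ can be repaired by scaling.

**Lemma 3.1.** *Let $\theta\in(0,1]$, $z\in\mathbb B$ and $J_t(z)\le c\theta$. Then $(1-\theta)z\in\mathcal Z_t$. If also $\theta\ge(1-c)^t$, then $(1-\theta)z\in\mathcal Z_\infty^\eta$.*

**Proof.** Let $\mathcal R=\mathcal Z^\delta_\infty\oplus2c\mathbb B$. Since $\eta+3c\le\delta$, we have $\mathcal R\subseteq\operatorname{Pre}_{\eta+c}(\mathcal Z^\delta_\infty)$. Thus $\mathcal R$ is an $\eta$-certificate, and $0\in\mathcal R\subseteq\mathcal Z_\infty^\eta$. Define

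$$\mathcal Y_t(\theta)=(1-\theta)\{z\in\mathbb B\mid J_t(z)\le c\theta\}\oplus\theta\mathcal R.$$

We claim that

$$\mathcal Y_{t+1}(\theta)\subseteq\operatorname{Pre}_\eta(\mathcal Y_t(\theta')),\qquad\theta'=\min\{1,\theta/(1-c)\}.\tag{8}$$

Take a point $(1-\theta)z+\theta r$ of the left-hand side and $w\in\mathcal W\oplus\eta\mathbb B$. By (3), a minimizer in (7) satisfies

$$\|z+w-x\|\le c\theta,\qquad\|Ax+Bu-z^+\|\le c\theta,\qquad J_t(z^+)\le c\theta\le c\theta'.$$

The point $x'=r+w+\frac{1-\theta}{\theta}(z+w-x)$ lies in $\mathcal R\oplus\mathcal W\oplus(\eta+c)\mathbb B$. Hence $x'\in\mathcal X$, and some $u'\in\mathcal U$ gives $z'=Ax'+Bu'\in\mathcal Z_\infty^\delta$. The true state is

$$(1-\theta)z+\theta r+w=(1-\theta)x+\theta x'\in\mathcal X.$$

Under the input $(1-\theta)u+\theta u'\in\mathcal U$, its nominal successor is $(1-\theta')z^++\theta'r'$, where

$$r'=\frac{\theta}{\theta'}z'+\Big(1-\frac\theta{\theta'}\Big)z^++\frac{1-\theta}{\theta'}(Ax+Bu-z^+).$$

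Since $1-c\le\theta/\theta'\le1$, the first term lies in $\mathcal Z_\infty^\delta$ and each of the others has norm at most $c$. Thus $r'\in\mathcal R$, which proves (8).

Both assertions follow by iterating (8), using $0\in\mathcal R$, $\mathcal Y_0(\cdot)\subseteq\mathbb B$ and $\mathcal Y_0(1)=\mathcal R\subseteq\mathcal Z_\infty^\eta$. ∎

### 3.2 Recursive Feasibility without a Terminal Set

A terminal set with a small negotiation dimension is not available in advance. We replace it by an average over $K$ consecutive horizons. For $z\in\mathbb B$, let

$$J(z)=\min_{z^0,\dots,z^{K-1}\in\mathbb B}\ \max\Big\{\Big\|z-\frac1K\sum_{s=0}^{K-1}z^s\Big\|,\ J_N(z^0),\dots,J_{N+K-1}(z^{K-1})\Big\}.\tag{9}$$

**Lemma 3.2.** *Every set $\mathcal Z$ with $\{J=0\}\subseteq\mathcal Z\subseteq\{J\le\tau\}$ is an $\varepsilon$-maximal certificate.*

**Proof.** Let

$$\bar{\mathcal Z}=\frac1K\bigoplus_{s=0}^{K-1}\mathcal Z_{N+s},\qquad\bar{\mathcal Z}'=\frac1K\bigoplus_{s=1}^{K}\mathcal Z_{N+s}.$$

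As $J$ vanishes on $\bar{\mathcal Z}$, we have $\mathcal Z_\infty^\eta\subseteq\bar{\mathcal Z}\subseteq\mathcal Z$. By (6), $\mathcal Z$ contains $(1-\varepsilon)\mathcal Z_\infty$. By (4), $\bar{\mathcal Z}'\subseteq\operatorname{Pre}_\eta(\bar{\mathcal Z})$.

Let $z\in\mathcal Z$ and take minimizers $z^s$ in (9). Lemma 3.1 with $\theta=c\varepsilon$ gives $(1-c\varepsilon)z^s\in\mathcal Z_{N+s}$ for $s\ge1$. With $\theta=\varepsilon$, it gives $(1-\varepsilon)z^0\in\mathcal Z_\infty^\eta\subseteq\mathcal Z_{N+K}$. The average of these $K$ points lies in $\bar{\mathcal Z}'$, and its distance from $z$ is at most $\tau+c\varepsilon+\varepsilon/K\le\eta$. Therefore

$$\mathcal Z\subseteq\operatorname{Pre}_\eta(\bar{\mathcal Z})\oplus\eta\mathbb B\subseteq\operatorname{Pre}_0(\bar{\mathcal Z})\subseteq\operatorname{Pre}_0(\mathcal Z).\qquad∎$$

### 3.3 Design of the Budgets

Maximizing over the disturbances preserves the number of budgets, because the disturbance set is a product. Minimizing over the decisions costs one exponential.

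Let $\nu=\tau/(6ML(N+K))$. For each $q$, fix a subset $\Lambda_q$ of the probability simplex in $\mathbb R^q$ that is a $\nu$-net in the $1$-norm. By the standard volume bound, we may take $|\Lambda_q|\le(3/\nu)^q$.

**Lemma 3.3.** *Let $F_i^l$, $l\in[q]$, be continuous convex functions on nonempty compact convex sets $\mathcal Q_i$, with $|F_i^l|\le3L$. Then*

$$0\le\min_{p\in\prod_i\mathcal Q_i}\max_l\sum_iF_i^l(p_i)-\max_{\lambda\in\Lambda_q}\sum_i\min_{p_i\in\mathcal Q_i}\sum_l\lambda_lF_i^l(p_i)\le3ML\nu.$$

**Proof.** Write the maximum over $l$ as a maximum over the simplex. For a continuous convex-concave function on compact convex sets, minimum and maximum can be exchanged (Sion, 1958). The minimum then splits over $i$. The resulting function of $\lambda$ is $3ML$-Lipschitz in the $1$-norm, so restricting it to the net loses at most $3ML\nu$. ∎

Start with $k_0=1$ and $V^1_{i,0}=0$. Given functions $V_{i,t}^l$, $l\in[k_t]$, set $\hat J_t(z)=\max_l\sum_iV^l_{i,t}(z_i)$. For $F=\hat J_t$, the innermost maximum in (7) has $q=M+2d+k_t$ terms, each a sum of local convex functions. These are the $M$ local norms, the $2d$ entries of $\pm L(\hat y-Cx)$, and the $k_t$ previous budgets.

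Partition $\lambda\in\Lambda_q$ accordingly as $((\lambda_i)_{i\in[M]},\pi^+,\pi^-,\lambda')$ and let $\pi=\pi^+-\pi^-$, with blocks $\pi_i\in\mathbb R^{d_i}$. The next budgets, indexed by $\lambda$, are

$$V^\lambda_{i,t+1}(z_i)=\max_{w_i\in\mathcal W_i\oplus\eta\mathbb B_i}\ \min_{p_i\in\mathcal P_i}\Big\{\lambda_i\|z_i+w_i-x_i\|+L\Big(\pi_i^\top\hat y_i-\sum_{j\ne i}\pi_j^\top C_{ji}x_i\Big)+\sum_l\lambda'_lV^l_{i,t}(z_i^+)\Big\}.\tag{10}$$

By induction, these functions are continuous, convex and bounded by $3L$ in absolute value. Each budget corresponds to a current price $\pi$ for the coupling signals and a weighted tree of future prices. The trees do not depend on the system matrices.

Apply Lemma 3.3 for each $w$ and then maximize over $w$. This gives $0\le\mathcal T\hat J_t-\hat J_{t+1}\le3ML\nu$. Since $\mathcal T$ is monotone and $\mathcal T(F+a)\le\mathcal TF+a$ for constants $a\ge0$, it follows that

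$$0\le J_t-\hat J_t\le3tML\nu.$$

Finally, replace each $J_t$ by $\hat J_t$ in (9) and apply Lemma 3.3 once more, with local decisions $(z_i^0,\dots,z_i^{K-1})\in\mathbb B_i^K$. We obtain continuous convex functions $V_i^l$, $l\in[k]$, with $|V_i^l|\le3L$ and

$$0\le J(z)-\max_{l\in[k]}\sum_iV_i^l(z_i)\le3(N+K)ML\nu=\frac\tau2.\tag{11}$$

The numbers of budgets satisfy

$$k_{t+1}\le(3/\nu)^{M+2d+k_t},\qquad k\le(3/\nu)^{M+K\max_{t<N+K}k_t}.\tag{12}$$

### 3.4 Safety Guarantee

Write $V_i=(V_i^l)_{l\in[k]}$. The certification problem at state $x$ is the convex program

$$\begin{aligned}\min_{u,\beta}\ &\sum_i\|u_i-u_{\mathcal L_i}\|_2\\ \text{s.t. }&u_i\in\mathcal U_i,\quad z_i=A_ix_i+E_iy_i+B_iu_i\in\mathbb B_i,\quad V_i(z_i)\le\beta_i\quad\forall i,\\&\textstyle\sum_i\beta_i=0.\end{aligned}\tag{13}$$

**Theorem 3.1.** *There is an absolute constant $c_1$ such that the following holds. Let Assumption 2.1 hold, let $\varepsilon\in(0,1]$, and set*

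$$\bar k=\operatorname{tow}\big(7H+\log^*(M+d+L)+c_1\big).$$

*(a) The functions $V_i$ define an $\varepsilon$-maximal certificate with at most $\bar k$ budgets. From every $x(0)\in(1-\varepsilon)\mathcal S_\infty$, the filter (13) is recursively feasible and satisfies the constraints for all disturbances and learning-based inputs. It applies $u_{\mathcal L}$ whenever $u_{\mathcal L}\in\mathcal U$ and $Ax+Bu_{\mathcal L}\in(1-\varepsilon)\mathcal Z_\infty$.*

*(b) $V_i$ depends only on $A_i,E_i,B_i,(C_{ji})_j,\mathcal X_i,\mathcal U_i,\mathcal W_i,\mathbb B_i$ and the numbers $M,(d_j)_j,L,\delta,\varepsilon$.*

*(c) A deterministic distributed controller with at most $\bar k$ bits per step has the same safety and acceptance guarantees.*

**Proof.** By (11) and Lemma 3.2, $\{z\in\mathbb B\mid\sum_iV_i(z_i)\le0\}$ is an $\varepsilon$-maximal certificate. Problem (13) enforces exactly membership in this set. This proves (a) apart from the count, and (b) follows from the construction.

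For (c), round each $V_i^l$ down to a multiple of $\tau/(2M)$ and call the result $\tilde V_i^l$. By (11), the set $\{z\in\mathbb B\mid\sum_i\tilde V_i(z_i)\le0\}$ also satisfies Lemma 3.2. Each $\tilde V_i^l$ takes values in a fixed grid with at most $12ML/\tau+2\le3/\nu$ points.

Subsystem $i$ broadcasts two sets of grid vectors, using $(3/\nu)^k$ bits or fewer for each. The first consists of the values $\tilde V_i(z_i)$ it can attain with $u_i\in\mathcal U_i$ and $z_i\in\mathbb B_i$. The second contains the value attained by $u_{\mathcal L_i}$, and is empty if that input violates these two conditions. If all learning-based values exist and their sum is nonpositive, $u_{\mathcal L}$ is applied. Otherwise, all subsystems select the lexicographically first attainable tuple with nonpositive sum and apply corresponding inputs. Such a tuple exists by the certificate property. Thus $b\le2M(3/\nu)^k$.

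It remains to count. Let $Q=(M+2d+K)\log_2(3/\nu)\ge2$ and $\phi(a)=2^{Qa}$. Each bound in (12), and the bound on $b$, costs at most one application of $\phi$. Hence $k$ and $b$ are bounded by the $(N+K+1)$-fold iterate of $\phi$ at $1$. Since $2Q\phi(a)\le2^{2Qa}$ for $a\ge1$,

$$\max\{k,b\}\le\operatorname{tow}\big(6H+3+\log^*(2Q)\big).$$

Finally, $Q=O((H+M+d+L)^2)$, so $\log^*(2Q)\le H+\log^*(M+d+L)+O(1)$. ∎

**Remark 3.1.** Lemma 3.1 also holds with $\eta=0$, and then gives

$$(1-\varepsilon)\mathcal Z_\infty\subseteq(1-\varepsilon)\mathcal Z_N\subseteq\mathcal Z_\infty.$$

If $\mathcal W=\{0\}$, membership in $\mathcal Z_N$ only requires agreement on one coupling trajectory of length $N$. The middle set therefore has negotiation dimension at most $dN\le6dH$.

## 4. LIMITS OF NEGOTIATION

We now show that the tower cannot be avoided. We construct two subsystems that must jointly hold a reserve at each of many indices. A disturbance can carry a shortfall at one level to a much smaller level below it. Only the lowest level, with four indices, is physically coupled.

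### 4.1 Set Systems

Level $j\ge0$ has $m_j$ indices. For $j\ge1$, each $s\in[m_j]$ is assigned a set $T^j_s\subseteq[m_{j-1}]$. The sets of one level have equal size and satisfy

$$|T_s^j\cap T_{s'}^j|\le\omega_j|T_s^j|\qquad(s\ne s').\tag{14}$$

Let $(m_0,\dots,m_4)=(4,6,15,105,4096)$. For $1\le j\le4$, take distinct two-element sets and $\omega_j=1/2$.

For $j\ge5$, we have $m_{j-1}=q^4$ with $q$ a power of two, starting from $q=8$. Identify $[m_{j-1}]$ with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $q^2$ elements. Take the graphs of all polynomials over $\mathbb F$ of degree less than $2q$. There are $m_j=(q^q)^4$ of them. Each has $q^2$ points and any two share fewer than $2q$, so (14) holds with $\omega_j=2/q$.

In particular, $m_5=2^{96}$, $\omega_5=1/4$ and $\sum_{j\ge6}\omega_j\le2^{-22}$. Since $q^q\ge2^q$, we obtain

$$\lfloor m_j/2\rfloor\ge2\operatorname{tow}(j-1),\qquad\prod_{j\ge1}(1-\omega_j)>\frac1{25}.\tag{15}$$

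### 4.2 The Network

Fix integers $N\ge1$ and $1\le m\le m_N/2$, and parameters $\Delta\in(0,1/3]$ and $\mu\in[0,1]$. At level $N$, retain only $2m$ indices and label them $(r,\pm)$, $r\in[m]$. Set

$$\kappa=\frac{1+\Delta}{1-\Delta},\qquad\gamma_0=\frac14,\qquad\gamma_j=\frac{(1-\omega_j)\gamma_{j-1}}\kappa.$$

Then

$$1<\kappa\le2,\qquad\ln\kappa\le3\Delta,\qquad\frac1{100}\le\kappa^j\gamma_j\le\frac14.\tag{16}$$

Subsystem $i\in\{1,2\}$ has an input $u^j_{i,s}\in[-1,1]$ for every level $0\le j\le N$ and index $s$. Every state is constrained to $[-5,5]$. The states, their updates and their additional upper bounds are as follows, where $1\le j\le N$.

| State | Value at the next step | Upper bound |
|---|---|---|
| $a^0_{i,s}$ | $u^0_{i,s}$ | |
| $a^j_{i,s}$ | $u^j_{i,s}+w^j_{i,s}$ | |
| $\xi_1\in\mathbb R^m$, $\xi_2\in\mathbb R$ | $\mu v_1$, $\mu v_2$ | |
| $g^0_{2,s}$ | $a^0_{1,s}+a^0_{2,s}$ | $2-\gamma_0$ |
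| $g^j_{i,s}$ | $\kappa a^j_{i,s}-\operatorname{avg}_{r\in T_s^j}u^{j-1}_{i,r}$ | $2\kappa-1+\omega_j\gamma_{j-1}/2$ |
| $f_{1,(r,\pm)}$ | $\pm2\xi_{1,r}-u^N_{1,(r,\pm)}$ | $1$ |
| $f_{2,r}$ | $2\xi_2-\frac12\big(u^N_{2,(r,+)}+u^N_{2,(r,-)}\big)$ | $1+\gamma_N/2$ |

The first subscript names the subsystem. The disturbances of subsystem $i$ satisfy $\sum_{j,s}(w_{i,s}^j)^2\le1$ and $\|v_i\|_\infty\le1$. We use the norm $\|x_i\|=\|x_i\|_\infty/5$. The only coupling is $y_2=a_1^0/5$, so $d=4$ and $L=1$. Moreover, $A^2=0$.

Call $\alpha^j_{i,s}=1-u^j_{i,s}\in[0,2]$ the *reserve* of subsystem $i$. The upper bounds in the table impose the following conditions on the inputs at time $t$:

$$\alpha^0_{1,s}+\alpha^0_{2,s}\ge\gamma_0,\tag{17}$$

$$\operatorname*{avg}_{r\in T^j_s}\alpha^{j-1}_{i,r}\le\tfrac12\omega_j\gamma_{j-1}+\kappa\big(2-a^j_{i,s}\big),\tag{18}$$

$$\alpha^N_{1,(r,\pm)}\le2(1\mp\xi_{1,r}),\qquad\alpha^N_{2,(r,+)}+\alpha^N_{2,(r,-)}\le\gamma_N+4(1-\xi_2).\tag{19}$$

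Failure of (17) violates a state constraint at time $t+2$, and failure of (18) or (19) does so at time $t+1$. For $t\ge1$ and $j\ge1$,

$$2-a^j_{i,s}(t)=\alpha^j_{i,s}(t-1)+1-w^j_{i,s}(t-1).\tag{20}$$

### 4.3 Centralized Safety

**Lemma 4.1.** *Every state with $\|\xi_i\|_\infty\le1$, $\|a_i^j\|_\infty\le1$ for $j\ge1$, and all other entries zero belongs to $\mathcal S_\infty$. If $\mu<1$, the network has margin $(1-\mu)\Delta/5$.*

**Proof.** We choose nonnegative reserves such that $\alpha^j_{1,s}+\alpha^j_{2,s}=\gamma_j$ for all $j$, $s$ and $t$. This ensures (17) and the input constraints. The bounds $[-5,5]$ then follow from the table and $\kappa\le2$.

At level $N$, choose for each $r$ a sign $\varsigma$ with $\varsigma\xi_{1,r}\ge0$. Set $\alpha^N_{1,(r,\varsigma)}=0$ and $\alpha^N_{1,(r,-\varsigma)}=\gamma_N$. Then (19) holds.

To choose the reserves at level $j-1$, call an index $s$ of level $j$ *critical for $i$* if $2-a^j_{i,s}<1/4$. No index is critical initially. Later, by (20), a critical index requires $w^j_{i,s}>3/4$, so each subsystem has at most one. At the other indices, (18) holds because all reserves are at most $1/4$. There are two cases.

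- *The same index $s$ is critical for both subsystems.* By (20), the two right-hand sides of (18) are nonnegative and sum to at least $\omega_j\gamma_{j-1}+\kappa\gamma_j=\gamma_{j-1}$. Split $\gamma_{j-1}$ into two nonnegative parts not exceeding them, and use this split at every index of level $j-1$.
- *Otherwise,* choose $s_1\ne s_2$ such that no index other than $s_i$ is critical for $i$. Give subsystem 1 zero reserve on $T^j_{s_1}\setminus T^j_{s_2}$, give subsystem 2 zero reserve on $T^j_{s_2}\setminus T^j_{s_1}$, and split equally elsewhere. By (14), the mean reserve of subsystem $i$ on $T^j_{s_i}$ is at most $\omega_j\gamma_{j-1}/2$.

In both cases (18) holds. This proves the first assertion for every $\mu\le1$. In particular, for $\mu=1$ we have $\mathcal W\subseteq\mathcal S_\infty$, and hence $0\in\mathcal Z_\infty$.

Now let $\mu=0$, and allow an additional disturbance $\zeta$ with $\|\zeta\|_\infty\le\Delta$ on all states. Starting from $z=0$, the input $u\equiv0$ gives

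$$|a_{i,s}^j|\le1+\Delta,\qquad|g_{i,s}^j|\le\kappa(1+\Delta)+\Delta=2\kappa-1\qquad(j\ge1).$$

All other states are at most $3\Delta\le1$ in absolute value. Thus this network has margin $\Delta/5$.

For general $\mu$, decompose the enlarged disturbance as

$$(w,\mu v)+(1-\mu)\zeta=\mu\,(w,v)+(1-\mu)\big((w,0)+\zeta\big).$$

Run the two controllers above on the two parts, and combine their inputs with weights $\mu$ and $1-\mu$. Linearity and convexity give margin $(1-\mu)\Delta/5$. ∎

### 4.4 Propagation of a Shortfall

We define a random disturbance sequence, the *audit of $(j,s)$ at time $t$*. For $j=0$ it is zero. For $j\ge1$, it sets $w^j_{1,s}(t)=w^j_{2,s}(t)=1$ and all other disturbance entries at time $t$ to zero. It continues with the audit of $(j-1,r)$ at time $t+1$, where $r$ is drawn uniformly and independently from $T_s^j$. The sequence does not depend on the controller.

**Lemma 4.2.** *Let $x(t+1)=z+w(t)$, where the entries $a^j_{1,s}$ and $a^j_{2,s}$ of $z$ equal $1-\alpha_1$ and $1-\alpha_2$ with $\alpha_1,\alpha_2\ge0$. Let $D=\gamma_j-\alpha_1-\alpha_2$ be the shortfall. Under the audit of $(j,s)$ at time $t$, every causal controller, even a centralized one, violates a constraint by time $t+j+2$ with probability at least $4\kappa^jD$.*

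**Proof.** By (16), $4\kappa^jD\le1$. For $j=0$, a positive shortfall makes $g^0_{2,s}(t+2)$ exceed its bound, and otherwise there is nothing to prove.

Let $j\ge1$ and condition on the controller's history up to and including its input at time $t+1$. If this input is inadmissible or violates (18), a violation is certain. Otherwise, add the two inequalities (18) for index $s$, using $2-a^j_{i,s}(t+1)=\alpha_i$. This gives

$$\operatorname*{avg}_{r\in T_s^j}\big(\gamma_{j-1}-\alpha^{j-1}_{1,r}(t+1)-\alpha^{j-1}_{2,r}(t+1)\big)\ge(1-\omega_j)\gamma_{j-1}-\kappa(\alpha_1+\alpha_2)=\kappa D.$$

The next audited index is uniform on $T_s^j$ and independent of this input. By induction, a violation has probability at least $4\kappa^{j-1}\cdot\kappa D$. ∎

### 4.5 Lower Bound

Let $\rho>0$ satisfy

$$1600\rho\,\kappa^N\le1,\tag{21}$$

so that $\rho\le\gamma_N/16$ by (16). For $\sigma\in\{\pm1\}^m$, let $x^\sigma$ be the state with $\xi_1=(1-\rho)\sigma$, $\xi_2=1-\rho$ and all other entries zero. For these values of $\xi_1$ and $\xi_2$, (19) implies

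$$\alpha^N_{1,(r,\sigma_r)}\le\tfrac18\gamma_N,\qquad\alpha^N_{2,(r,+)}+\alpha^N_{2,(r,-)}\le\tfrac54\gamma_N.\tag{22}$$

Subsystem 2 must therefore place most of its reserve at $(r,\sigma_r)$, although only subsystem 1 observes $\sigma$.

**Proposition 4.1.** *Let (21) hold.*

*(a) If $\mathcal Z\subseteq\mathcal Z_\infty$ and $x^\sigma\in\mathcal S(\mathcal Z)$ for all $\sigma$, then $\mathcal Z$ has negotiation dimension at least $m$.*

*(b) Consider a distributed controller with at most $m/2$ bits per step and $u_{\mathcal L}\equiv0$. Suppose that $\xi_1(t)$ and $\xi_2(t)$ are as in $x^\sigma$, where $\sigma$ is uniform and independent of the seed, the earlier observations and the other entries of $x(t)$ taken together. Audit $(N,(r,\sigma_r))$ at time $t$, with $r\in[m]$ uniform and independent. Then a constraint is violated by time $t+N+2$ with probability at least $10^{-3}$.*

**Proof.** (a) Take a representation (5). For each $\sigma$, choose $u^\sigma\in\mathcal U$ with $z^\sigma=Ax^\sigma+Bu^\sigma\in\mathcal Z$, and $\beta^\sigma\in\mathbb R^k$ with

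$$(z_1^\sigma,\beta^\sigma)\in\Omega_1,\qquad(z_2^\sigma,-\beta^\sigma)\in\Omega_2.$$

Since $z^\sigma\in\mathcal X$, the reserves of $u^\sigma$ satisfy (22). Since $z^\sigma\in\mathcal Z_\infty$, Lemma 4.2 excludes a positive shortfall. Hence $\alpha^N_{2,(r,\sigma_r)}\ge7\gamma_N/8$ and $\alpha^N_{2,(r,-\sigma_r)}\le3\gamma_N/8$.

Fix $r$, and suppose that the convex hulls of $\{\beta^\sigma\mid\sigma_r=1\}$ and $\{\beta^\sigma\mid\sigma_r=-1\}$ have a common point. Form $z_1$ from the $z_1^\sigma$ with the weights of its first representation, and $z_2$ from the $z_2^\sigma$ with those of the second. By convexity of $\Omega_1$ and $\Omega_2$, we have $(z_1,z_2)\in\mathcal Z$. Its reserves at $(r,+)$ are nonnegative and sum to at most $\gamma_N/8+3\gamma_N/8<\gamma_N$. This contradicts Lemma 4.2.

The two polytopes are thus disjoint. Consequently, there are affine functions $\ell_r$ on $\mathbb R^k$ with $\sigma_r\ell_r(\beta^\sigma)>0$ for all $r$ and $\sigma$. The image of $(\ell_1,\dots,\ell_m)$ therefore meets every open orthant of $\mathbb R^m$. If $k<m$, this image lies in a hyperplane $\{v\mid h^\top v=h_0\}$ with $h\ne0$ and $h_0\le0$. Such a hyperplane misses any open orthant whose signs satisfy $\sigma_rh_r\ge0$ for all $r$. Hence $k\ge m$.

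(b) Let $\hat\sigma_r=1$ if $\alpha^N_{2,(r,+)}(t)\ge\alpha^N_{2,(r,-)}(t)$, and $\hat\sigma_r=-1$ otherwise. Apart from the bits of step $t$, all information of subsystem 2 is independent of $\sigma$. The mutual information between $\sigma$ and $\hat\sigma$ is therefore at most $m/2$ bits.

Let $p$ be the average over $r$ of $\Pr(\hat\sigma_r\ne\sigma_r)$, and let $h_2$ be the binary entropy function. Fano's inequality for each coordinate and concavity of $h_2$ give $m/2\le m\,h_2(p)$. Since $h_2(0.1)<1/2$, we obtain $p>0.1$.

Suppose that $\hat\sigma_r\ne\sigma_r$ for the audited $r$. If the input is inadmissible or violates (19), a violation is certain. Otherwise, (22) gives $\alpha^N_{2,(r,\sigma_r)}\le5\gamma_N/8$, so the shortfall is at least $\gamma_N/4$. By Lemma 4.2 and (16), a violation then has conditional probability at least $\kappa^N\gamma_N\ge1/100$. ∎

**Theorem 4.1.** *There is an absolute constant $c_2>0$ such that, for all $\delta\in(0,10^{-5}]$ and $\varepsilon\in(0,1]$, some network with $M=2$, $d=4$, $L=1$, $A^2=0$, box constraints and margin $\delta$ has the following properties.*

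*(a) Every $\varepsilon$-maximal certificate has negotiation dimension at least $\operatorname{tow}(c_2H-1)$.*

*(b) There is a joint distribution of initial states in $(1-\varepsilon)\mathcal S_\infty$ and admissible disturbance sequences under which, for $u_{\mathcal L}\equiv0$, every distributed controller with at most $\operatorname{tow}(c_2H-1)$ bits per step violates a constraint with probability at least $10^{-3}$.*

**Proof.** We take $m=\lfloor m_N/2\rfloor$, so that $m/2\ge\operatorname{tow}(N-1)$ by (15). It suffices to meet the hypotheses of Proposition 4.1 with $N\ge\lfloor c_2H\rfloor$.

*Case 1: $\varepsilon\le10^{-7}$.* Choose

$$\mu=0,\qquad\Delta=5\delta,\qquad\rho=\varepsilon,\qquad N=\lfloor H/30\rfloor.$$

The margin is $\delta$ by Lemma 4.1. By (16),

$$N\ln\kappa\le\tfrac12\big(1+\ln(1/\varepsilon)\big)\le\ln\frac1{1600\varepsilon},$$

which is (21). Lemma 4.1 also gives $x^\sigma\in(1-\varepsilon)\mathcal S_\infty$. These states thus belong to the safe set of every $\varepsilon$-maximal certificate, which proves (a). For (b), take $x(0)=x^\sigma$ with $\sigma$ uniform, and start the audit at time $0$.

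*Case 2: $\varepsilon>10^{-7}$.* Choose

$$\rho=\frac1{5000},\qquad\mu=1-\rho,\qquad\Delta=25000\,\delta\le\frac14,\qquad N=\Big\lfloor\frac1{3\Delta}\Big\rfloor\ge1.$$

The margin is again $\delta$, and $\kappa^N\le\exp(1)<3$ gives (21). Since $H\le18/\delta$, we have $N\ge\lfloor c_2H\rfloor$ with $c_2=1/(18\cdot75000)$.

Now $x^\sigma\in\mathcal W$. Every certificate $\mathcal Z$ containing the origin therefore satisfies $x^\sigma\in\mathcal S(\mathcal Z)$, which proves (a). For (b), take $x(0)=0$ and $w(0)=x^\sigma$ with $\sigma$ uniform, and start the audit at time $1$. ∎

For fixed bounds $M\ge2$, $d\ge4$, $L\ge1$ and for $\delta\le10^{-5}$, Theorems 3.1 and 4.1 show that the worst-case tower height is $\Theta(H)$. This holds for budgets, for general convex negotiation and for bits. The construction also gives a bound in terms of the state dimension.

**Corollary 4.1.** *For every integer $m\ge3$, there is a network with $M=2$, $d=4$, $L=1$, $O(m)$ states and margin $1/(75000(1+\log^*m))$ with the following properties. Every certificate containing the origin has negotiation dimension at least $m$. Every distributed controller that is safe from $x(0)=0$ needs more than $m/2$ bits per step.*

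**Proof.** Let $N$ be least with $m_N\ge2m$. By (15), $1\le N\le1+\log^*m$. The lower levels have at most $2m_{N-1}<4m$ indices in total, so there are $O(m)$ states. Repeat Case 2 with $\Delta=1/(3N)$, which gives margin $1/(75000N)$. ∎

Every convex set can be negotiated by sending the entire state to one subsystem. For these networks, this is optimal up to a constant factor.

**Remark 4.1.** Case 1 uses only Euclidean balls as disturbance sets. It also does not use recursive feasibility, so its bound applies to every set between $(1-\varepsilon)\mathcal Z_\infty$ and $\mathcal Z_\infty$. It can therefore be compared directly with Remark 3.1.

**Remark 4.2.** Muntwiler et al. (2020) let neighbors exchange their entire states. This does not remove the bound on bits in general. Pass $a_1^0$ to subsystem 2 through a chain of two relay subsystems with four states each, and delay $a_2^0$ by two steps internally. Conditions (17)–(19) are unchanged, and Lemma 4.1 remains valid for $\Delta\le1/4$, since $7\Delta\le2-\gamma_0$. The relay states are independent of $\sigma$ at the time subsystem 2 must act. Proposition 4.1(b), with two more steps, thus applies to the middle link even if neighbors read each other's states at no cost.

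## 5. EXAMPLE

We evaluate the bounds for the network of Section 4.2 with $N=5$, $\mu=0$ and $\Delta=1/20$. Its margin is $\delta=0.01$. Since $\kappa^5=(21/19)^5<1.65$, condition (21) holds for $\rho=\varepsilon=1/3000$. Any $m\le2^{95}$ is allowed, and the subsystems have $7m+8448$ and $5m+8453$ states.

For $m=10^6$, every set between $(1-\varepsilon)\mathcal Z_\infty$ and $\mathcal Z_\infty$ requires at least one million negotiated numbers, although only four signals couple the subsystems. A controller limited to $500{,}000$ bits per step fails within seven steps with probability at least $10^{-3}$ under the distribution of Proposition 4.1. If the disturbances are removed, Remark 3.1 achieves the same accuracy with at most $4\lceil600\ln3000\rceil=19{,}216$ numbers for every $m$. The constants have not been optimized.

## 6. CONCLUSION

For linear networks with compact convex constraint and disturbance sets and a positive centralized margin, negotiating scalar budgets recovers the least restrictive safety filter to any accuracy. The budgets can be designed locally, and their number is independent of the subsystem dimensions. For a fixed coupling structure with at least four signals and a small margin, the required number is in the worst case a tower of height $\Theta((1+\ln(1/\varepsilon))/\delta)$. Neither another convex negotiation nor a finite-bit protocol improves this order.

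The upper bound is an existence result and does not give a practical algorithm. The lower bound shows that a method with modest communication must accept conservatism or use structure beyond stability and a narrow coupling. Our hard networks have high-dimensional inputs and disturbances, and the probabilistic bound uses disturbances correlated across subsystems and time. We leave open the cost of probabilistic safety under independent disturbances.
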